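# Certified Off-Policy Interval Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval (CI) for a policy's value is usually justified by assuming that some machine-learned nuisance functions converge quickly. We show that this assumption can be dropped when the data are trajectories from a known behavior policy, and we find the exact cost of dropping it. For Markov decision processes on $[0,1]^d$ with any Hölder smoothness $\beta>0$, we construct a CI that bounds its own bias from the data and is uniformly valid whatever the nuisance learners do. If the learners do converge faster than $N^{-1/4}$, it has the length of a Wald interval with importance weights over $m^*$ steps. The order $m^*$ jumps at $\beta=d/4,\ d/8,\ d/12,\ (2-\sqrt3)d/4,\dots$ and grows like $d\log 2/(2\beta)$. Away from the jump points, no uniformly valid CI is shorter at any regular model, however smooth. With many short episodes, valid root-$n$ intervals exist if and only if the episodes have at least $m^*$ transitions.

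## 1 Introduction

Before a new treatment rule is deployed, its value has to be assessed from data collected under another rule. This is the off-policy evaluation (OPE) problem. In mobile health the data often come from a micro-randomized trial. The randomization probabilities are then known, but the state is a vector of continuous measurements whose dynamics are not.

The standard interval for this problem comes from double reinforcement learning (DRL; Kallus and Uehara, 2019). It is valid and efficient if the estimated Q-function and density ratio both converge faster than $N^{-1/4}$, where $N$ is the number of transitions. Shi, Wan, Chernozhukov and Song (2021) observed that this fails when the dimension is large relative to the smoothness, and that the interval then undercovers. They sought an interval that tolerates arbitrarily slow learners and remains efficient. They also left open how to choose its order from the data.

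We study the question behind their proposal: *if a CI must be valid without any assumption on the accuracy of the learners, how short can it be?* We give an exact answer.

**Overview of the Related Literature.** Most existing intervals take one of two routes. The first assumes that the bias is negligible (Kallus and Uehara, 2019; Dai et al., 2020; Liao et al., 2022). Higher-order corrections weaken the required assumption (Robins et al., 2008; Shi et al., 2021). The second route takes a worst case over a class that contains the Q-function (Feng et al., 2020; Jiang and Huang, 2020). It gives no root-$N$ guarantee for very large classes.

For independent data, the obstacle to checking the bias is well understood. Root-$N$ estimation of a treatment effect is impossible when the nuisance functions have smoothness below $d/4$ (Robins et al., 2009). Without structural assumptions, the product of the nuisance errors cannot be beaten (Balakrishnan et al., 2023). The tests of Liu, Mukherjee and Robins (2020) can show that the bias is large, but not that it is small. The recent intervals of Chernozhukov and Shi (2026) accordingly use an allowance for the remaining bias that the analyst supplies.

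We borrow several tools. Weights that combine a density ratio with a few steps of importance sampling, and their doubly robust form, are due to Yuan et al. (2021); see also Hu and Wager (2023). Estimating the norm of a pilot's error on held-out data follows Robins and van der Vaart (2006). Widening an interval by a bias bound follows the bias-aware literature (e.g., Armstrong and Kolesár, 2018). Our lower bound develops the random-sign, second-moment method (Ingster and Suslina, 2003; Robins et al., 2009). Ritov and Bickel (1990) showed that information bounds need not be attainable, and Low (1997) showed that valid intervals need not adapt.

**Advances of the Proposed Method.** Along a trajectory, the errors of the nuisance estimates can be pushed through the dynamics and measured again. Each transition damps the fine-scale errors that the previous measurement missed. Alternating the two operations yields an upper confidence bound on the bias. The resulting CI is:

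- **robust**, as it is uniformly valid for every $\beta>0$, even if no nuisance estimator is consistent (Theorem 1);
- **adaptive**, as its bias allowance tracks the product of the actual nuisance errors and is negligible under the DRL rates (Theorem 2);
- **optimal**, as no uniformly valid CI has a smaller asymptotic length (Theorem 3) or attains the parametric rate from shorter episodes (Theorem 4).

To our knowledge, the certification procedure, the critical smoothness levels and the matching lower bounds are new.

## 2 Preliminaries

We state the problem, review multi-step versions of DRL, and explain what existing guarantees leave open.

### 2.1 Off-Policy Evaluation

The state space is $[0,1]^d$ and the action space is finite. Given the past and $(S_t,A_t)=(s,a)$, the law of $(R_t,S_{t+1})$ depends only on $(s,a)$. We assume $|R_t|\le1$, and write $r(s,a)$ for the mean reward and $p(s'|s,a)$ for the transition density. Except in Theorem 4, the data are one stationary trajectory of $N$ transitions of this Markov decision process (MDP) under a known behavior policy $b$.

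Let $\mu$ be the stationary state density, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. Write $P$ and $P_b$ for the state transition operators under the target policy $\pi$ and under $b$. Let $P^*$ be the adjoint of $P$, and let $P^\infty=\lim_tP^t$. Put
$$
(pf)(s,a)=\int f(s')p(s'|s,a)\,ds',\qquad \rho_t=\frac{\pi(A_t|S_t)}{b(A_t|S_t)},\qquad \rho_{i:j}=\prod_{t=i}^j\rho_t .
$$

Fix $\gamma\in(0,1]$ and let $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. The target is the value of switching from $b$ to $\pi$,
$$
\eta=(1-\gamma)\sum_{t\ge0}\gamma^t\langle1,P^tr_\pi\rangle .
$$
For $\gamma=1$ it is the long-run average reward $\eta=P^\infty r_\pi$. The centered value function and Q-function are
$$
V=\sum_{t\ge0}\gamma^tP^t(r_\pi-\eta),\qquad Q=r-\eta+\gamma\,pV .
$$
The marginalized density ratio $\omega$ solves $\omega=1-\gamma+\gamma P^*\omega$ with $\langle\omega,1\rangle=1$.

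For $\gamma<1$, the target also depends on $\mu$. This is accounted for by
$$
F=(1-\gamma)\sum_{j\ge0}P_b^jV,\qquad \kappa=pF-P_bF .
$$
Both functions vanish when $\gamma=1$.

### 2.2 Multi-Step Double Reinforcement Learning

For an order $m\ge1$, let $c_l=(1-\gamma)\gamma^{l-1}$ for $l<m$ and $c_m=\gamma^{m-1}\omega$. Define
$$
W_t^{(m)}=\sum_{l=1}^mc_l(S_{t-l+1})\,\rho_{t-l+1:t},\qquad 
\phi_t^{(m)}=W_t^{(m)}\varepsilon_t+\zeta_t,\qquad 
\sigma_m^2=\mathbb E\{\phi_t^{(m)}\}^2,
$$
where
$$
\varepsilon_t=R_t-\eta+\gamma V(S_{t+1})-Q(S_t,A_t),\qquad \zeta_t=F(S_{t+1})-(pF)(S_t,A_t).
$$
The function $\phi^{(1)}$ is the efficient influence function, so $\sigma_1^2$ is the semiparametric efficiency bound. Since $\phi^{(m)}$ is the conditional mean of $\phi^{(m+1)}$ given the last $m$ transitions,
$$
\sigma_{m+1}^2-\sigma_m^2=\gamma^{2m}\,\mathbb E\big[\{\omega(S_0)\rho_0-P^*\omega(S_1)\}^2\rho_{1:m}^2\varepsilon_m^2\big]. \tag{1}
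$$

Let $\hat Q,\hat\omega,\hat\kappa,\hat c$ be preliminary estimates of $Q,\omega,\kappa,\eta$, with $\sum_ab(a|s)\hat\kappa(s,a)=0$. Put $\hat V(s)=\sum_a\pi(a|s)\hat Q(s,a)$, and let $\hat W_t$ and $\hat\varepsilon_t$ be the plug-in versions of $W_t^{(m)}$ and $\varepsilon_t$. The order-$m$ estimating function is
$$
\psi_t=\hat c+(1-\gamma)\hat V(S_t)-\hat\kappa(S_t,A_t)+\hat W_t\hat\varepsilon_t . \tag{2}
$$
The case $m=1$ is DRL.

### 2.3 Limitations of Existing Intervals

The Wald interval based on (2) ignores the bias of $\psi_t$. Shi et al. (2021) reduce the bias of DRL with a conditional density ratio, which their theory assumes bounded. That ratio contains a point mass at the initial state-action pair. Boundedness therefore forces a finite state space, and their guarantees do not reach the Hölder-smooth models that motivate them.

One might hope for an interval that is valid over such a model and has the DRL length whenever the true MDP is benign. Theorem 3 rules this out when $\beta<d/4$ and $\sigma_2>\sigma_1$.

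## 3 Certified OPE

### 3.1 An Overview of the Procedure

The order is determined by $u=4\beta/d$. For $k\ge1$ let
$$
\chi_k(u)=\begin{cases}\dfrac{2(1-u)^{(k-1)/2}}{1+u},&k\text{ odd},\\[3mm] \dfrac{(2-u)(1-u)^{k/2-1}}{1+u},&k\text{ even}.\end{cases}
$$
Let $u_k$ be the unique root of $\chi_k=1$ in $(0,1]$. Set $\beta_k=du_k/4$ and $\beta_0=\infty$. These critical levels decrease strictly:
$$
\beta_1=\frac d4,\quad\beta_2=\frac d8,\quad\beta_3=\frac d{12},\quad\beta_4=\frac{(2-\sqrt3)d}{4},\quad\beta_5=\frac{(5-\sqrt{17})d}{16},\quad\dots,\quad\beta_k\sim\frac{d\log2}{2k}.
$$
We use the order
$$
m=m^*=\min\{k\ge1:\beta>\beta_k\},
$$
and write $\chi=\chi_m(u)\in(0,1)$ and $L=\log N$. The procedure has four steps.

**Step 1. Data Splitting.** Use the first $\lfloor N/L\rfloor$ transitions for training and skip the next $\lceil L^2\rceil$. The rest form the evaluation segment.

**Step 2. Estimation of Nuisance Functions.** Compute $\hat Q,\hat\omega,\hat\kappa,\hat c$ from the training data by any method.

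**Step 3. Certification Iteration.** Compute an upper confidence bound $\hat B$ on the bias of (2) from the evaluation segment.

**Step 4. Construction of the CI.** Widen the Wald interval by $\hat B$.

### 3.2 Certification Iteration

#### 3.2.1 The intuition for certification

The bias depends on the residuals of the two equations that define the nuisance functions,
$$
g=r_\pi-\hat c+\gamma P\hat V-\hat V,\qquad \ell=\hat\omega-\gamma P^*\hat\omega-(1-\gamma).
$$
In this section the nuisance estimates are held fixed, and Conditions (A1)–(A3) of Section 4 are in force.

**Lemma 1.** *With $Z=(I-\gamma P+\gamma P^\infty)^{-1}$,*
$$
\mathbb E\psi_t-\eta=\gamma^{m-1}\langle\ell,ZP^{m-1}g\rangle+\gamma^m(\langle\hat\omega,1\rangle-1)P^\infty g .
$$

On a grid with $K$ cells, the norm of a residual can be measured to accuracy $K^{1/4}N^{-1/2}$. Smoothness bounds the part that the grid misses by $K^{-\beta/d}$. The two balance at $K=N^x$ with $x=2/(1+u)$, which certifies a norm of order $N^{-1/2+x/4}$. A product of two such norms is negligible only if $x<1$, that is, if $\beta>d/4$.

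One transition damps the component at resolution $N^x$ by the factor $N^{-x\beta/d}$. This replaces $x$ by $(1-u)x$. Since $b$ is known, the propagated residual can be measured again, and the step can be repeated. The two residuals share the $m-1$ transitions in Lemma 1, and they end at the exponent $\chi_m(u)$. The constant $\log2$ appears because $x$ has to fall from about $2$ to below $1$.

#### 3.2.2 Measuring the propagated residuals

Let $j^*=\lfloor(m-1)/2\rfloor$. For $0\le j\le j^*$, put $g_j=P^jg$ and $\ell_j=(P^*)^j\ell$. For any function $f$,
$$
\begin{aligned}
\langle f,g_j\rangle&=\mathbb E\big[f(S_0)\rho_{0:j}\hat\varepsilon_j\big],\\
\langle f,\ell_j\rangle&=\mathbb E\big[\{\hat\omega(S_0)-1+\gamma\}\rho_{0:j-1}f(S_j)-\gamma\hat\omega(S_0)\rho_{0:j}f(S_{j+1})\big].
\end{aligned} \tag{3}
$$

Divide the state space into $K_J=2^{Jd}$ dyadic cubes. Let $\mathcal V_J$ be the space of piecewise polynomials of degree less than $\beta$, and let $\Pi_J$ be the $L_2(\mu)$-projection onto it. Let $J_0$ and $J_1$ be the first levels with $K_J\ge N^\chi$ and $K_J\ge N^2$, respectively.

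Let $h$ stand for either $g$ or $\ell$. Let $Y_1(f)$ and $Y_2(f)$ be the sample versions of (3) on the first and last thirds of the evaluation segment. With a Lebesgue-orthonormal basis $\{f_i\}$ of $\mathcal V_J$, set
$$
U_{j,J}=\Big\{\sum_iY_1(f_i)Y_2(f_i)\Big\}_+^{1/2}+LK_J^{1/4}N^{-1/2},\qquad J_0\le J\le J_1 .
$$
Set $U_{j,J}=\infty$ for $J>J_1$. Only occupied cubes contribute to the sum, so it has $O(N)$ nonzero terms.

**Lemma 2.** *With probability $1-o(1)$, uniformly over the model and the nuisance estimates, for both residuals, all $j\le j^*$ and all $J_0\le J\le J_1$,*
$$
\|\Pi_Jh_j\|\le CU_{j,J},\qquad U_{j,J}\le C\big(\|h_j\|+LK_J^{1/4}N^{-1/2}\big).
$$

#### 3.2.3 The $m$-step certificate

Let $\hat v=\hat V$ when $h=g$, and $\hat v=\hat\omega$ when $h=\ell$. The Lebesgue $L_2$-distance $\operatorname{dist}(\hat v,\mathcal V_J)$ involves no unknown quantity. Put $w_{J_0}=1$ and $w_J=K_J^{-\beta/d}$ for $J>J_0$. Define
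$$
D_0=\min_{J_0\le J\le J_1}\big\{U_{0,J}+K_J^{-\beta/d}+\operatorname{dist}(\hat v,\mathcal V_J)\big\},\qquad 
D_{j+1}=\sum_{J\ge J_0}w_J\min(U_{j,J},D_j).
$$
When $m$ is even, the two residuals share the middle transition. We therefore set
$$
D^h=\begin{cases}D_{j^*},&m\text{ odd},\\ \sum_{J\ge J_0}w_J^{1/2}\min(U_{j^*,J},D_{j^*}),&m\text{ even}.\end{cases}
$$
Let $\bar\omega$ be the mean of $\hat\omega(S_t)$ on the evaluation segment. The certificate is
$$
\hat B=L\,D^g\,\big(D^\ell+|\bar\omega-1|+LN^{-1/2}\big).
$$

**Lemma 3.** *With probability $1-o(1)$, uniformly over the model and the nuisance estimates, $|\mathbb E\psi_t-\eta|\le\hat B$.*

### 3.3 Construction of the CI

Let $\hat\eta$ be the mean of $\psi_t$ on the evaluation segment. Let $\hat\sigma^2$ be the larger of $L^{-2}$ and the sum of the sample autocovariances of $\psi_t$ over lags $|k|\le L^2$. With $z_{\alpha/2}$ the upper normal quantile, the proposed interval is
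$$
\mathrm{CI}=\hat\eta\pm\big(z_{\alpha/2}\hat\sigma N^{-1/2}+\hat B\big). \tag{4}
$$

## 4 Robustness, Adaptivity and Optimality

Theorem 1 establishes coverage and Theorem 2 gives the length. Theorem 3 shows that this length cannot be improved, and Theorem 4 treats short episodes. We write $\|\cdot\|_\beta$ for the usual Hölder norm, based on derivatives of order less than $\beta$, and impose three conditions.

(A1) The policies $\pi(a|\cdot)$ and $b(a|\cdot)$ are known and $\beta$-Hölder, and $b$ is bounded away from zero.

(A2) The MDP belongs to the class $\mathcal P$ in which, for some fixed $M$ and all $a$,
$$
\inf p\ge1/M,\qquad\|p(\cdot|\cdot,a)\|_\beta\le M,\qquad\|r(\cdot,a)\|_\beta\le M .
$$

(A3) The nuisance estimates are bounded by a constant.

Condition (A3) can be enforced by clipping. The procedure uses $\beta$ but not $M$. We call a sequence of intervals *honest* if its smallest coverage over $\mathcal P$ is at least $1-\alpha-o(1)$.

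**Theorem 1 (Robustness).** *Under (A1)–(A3), the interval (4) is honest.*

No convergence of any nuisance estimator is required. Their accuracy affects only the length. Let
$$
a_Q=|\hat c-\eta|+\max_a\|\hat Q(\cdot,a)-Q(\cdot,a)\|,\qquad a_\omega=\|\hat\omega-\omega\| .
$$

**Theorem 2 (Adaptivity).** *Under (A1)–(A3), with probability $1-o(1)$ uniformly over $\mathcal P$,*
$$
\hat B\le CL\big(a_Q+L^mN^{-(2-\chi)/4}\big)\big(a_\omega+L^mN^{-(2-\chi)/4}\big).
$$
*If $a_Q$ and $a_\omega$ are $O_p(N^{-1/4}/L)$ and $\hat\kappa$ is $L_2$-consistent, then*
$$
\sqrt N\,|\mathrm{CI}|\ \xrightarrow{\,p\,}\ 2z_{\alpha/2}\,\sigma_{m^*}.
$$

Since $\chi<1$, the floor in each factor is polynomially smaller than $N^{-1/4}$. Above that floor, the data supply a valid bias bound that is within a logarithm of the product of the unknown nuisance errors.

We call $\mathbb P_0\in\mathcal P$ *regular* if the inequalities in (A2) are strict and $\mathbb E(R^i|s,a,s')$ is $\beta$-Hölder in $(s,s')$ for $i=1,2$.

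**Theorem 3 (Optimality).** *Assume (A1), let $\mathbb P_0$ be regular, and let $k\ge1$ satisfy $\beta<\beta_{k-1}$. If an honest sequence of intervals $I_N$ satisfies $\mathbb P_0(\sqrt N|I_N|\le x)\to1$, then*
$$
x\ge2z_{\alpha/2}\,\sigma_k(\mathbb P_0).
$$

If $\beta$ is not a critical level, we may take $k=m^*$. Theorems 1–3 then show that the shortest asymptotic length of an honest interval at $\mathbb P_0$ is exactly $2z_{\alpha/2}\sigma_{m^*}/\sqrt N$. The interval (4) attains it simultaneously at all MDPs where its learners meet the conditions of Theorem 2.

The lower bound holds at each regular MDP separately. It applies even if $\mathbb P_0$ is infinitely smooth and the analyst has guessed its nuisance functions exactly. The proof stores recent history in fine-scale features of the state. This produces MDPs in $\mathcal P$ whose trajectories look like a perturbation of $\mathbb P_0$ with a memory of $k$ steps, while the features themselves remain undetectable.

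**Theorem 4 (Episode length).** *Assume (A1). Let the data be $n\to\infty$ independent stationary episodes, each with a fixed number $T$ of transitions.*

*(i) If $\beta>\beta_T$, there is an interval that is honest for all learners satisfying (A3). Its length is $O_p(n^{-1/2})$ whenever $a_Q$ and $a_\omega$ are $O_p(n^{-1/4}/\log n)$.*

*(ii) Suppose $\beta<\beta_T$ and $\pi\ne b$ on a set of positive measure. Let $\mathbb P_0$ be regular with $\mathbb E(\rho_0^2\varepsilon_0^2)>0$. Then there is $c>0$ such that every honest sequence $I_n$ satisfies*
$$
\liminf_n\mathbb P_0\big(|I_n|\ge n^{-1/2+c}\big)\ge1-2\alpha .
$$

In particular, when $\beta<d/4$, independent transitions do not admit honest root-$n$ intervals, although trajectories do.

## 5 An Example

Take two actions, a fair-coin behavior policy, and a target policy that always chooses the first action. Let $p\equiv1$ and let the rewards be independent fair signs. Then $\omega=1$ and $V=0$, and (1) gives
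$$
\sigma_m^2=2+\sum_{j=1}^{m-1}(2\gamma^2)^j .
$$
The table shows the ratio $\sigma_{m^*}/\sigma_1$ of the shortest honest length to the DRL length. We take $d=15$, the dimension of the diabetes environment of Shi et al. (2021). The entries are computed from the formula, not simulated.

| $\beta$ | $m^*$ | ratio, $\gamma=0.95$ | ratio, $\gamma=1$ |
|---|---|---|---|
| 4 | 1 | 1 | 1 |
| 2 | 2 | 1.38 | 1.41 |
| 1.5 | 3 | 1.88 | 2 |
| 1 | 5 | 3.43 | 4 |

The rate stays root-$N$ in every dimension. The dimension instead determines how many steps of importance sampling have to be paid for.

## 6 Discussion

### 6.1 Order Selection

Shi et al. (2021) suggested choosing the order of a debiased estimator by Lepski's method. In the present model, Theorem 3 limits every data-driven rule. No rule that preserves coverage can reach a length below that of order $m^*$, at any regular MDP. The optimal order is fixed by the smoothness the analyst is prepared to assume, and not by the smoothness of the true MDP.

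### 6.2 Scope of the Results

We use a known behavior policy and, for $\gamma<1$, the stationary reference distribution. Shi et al. (2021) allow an unknown behavior policy and a prespecified reference distribution, which we do not cover. Some knowledge of $b$ is needed for uniform root-$N$ accuracy below $d/4$ (Robins et al., 2009).

Our guarantees are asymptotic, and the logarithmic factors have not been tuned. Optimality concerns length in probability. Expected length at one chosen parameter can be reduced somewhat even for a normal mean (Pratt, 1961).

### 6.3 Remaining Questions

At a critical level $\beta=\beta_k$, our results only place the optimal constant between $\sigma_k$ and $\sigma_{k+1}$. When the learners are slow, (4) remains valid but may be wider than $N^{-1/2}$. Combining certification with higher-order corrections may shorten it in that case.

## Appendix

Constants $C$ do not depend on $N$. In Sections A.1–A.5 they are uniform over $\mathcal P$ and over the bounded nuisance estimates.

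Under (A1) and (A2), the density $\mu$ lies in $[1/M,M]$. The functions $\mu,\omega,V,Q,F$ have bounded Hölder norms, and so does the kernel of $P$ with respect to $\mu$. By Doeblin's condition, the $k$-step densities under $b$ and $\pi$ converge uniformly and geometrically to their stationary limits.

We use three consequences. First, $Z$ is bounded on $L_2(\mu)$. Second, for a function $Y_t$ of a bounded number of consecutive transitions,
$$
\operatorname{Var}\Big(n^{-1}\sum_{t=1}^nY_t\Big)\le C\,\mathbb EY_1^2/n. \tag{5}
$$
Third, at a cost of $o(1)$ in total variation, we may treat the evaluation segment as independent of the training data, and its first and last thirds as independent of each other.

### A.1 Proof of Lemma 1

The equation for $\omega$ gives $\eta=\hat c+(1-\gamma)\langle1,\hat V\rangle+\langle\omega,g\rangle$. Iterating that equation gives $\langle\omega,g\rangle=\sum_{l=1}^m\langle c_l,P^{l-1}g\rangle$. By (3), $\mathbb E(\hat W_t\hat\varepsilon_t)$ is the same sum with $\hat\omega$ in place of $\omega$. Since $\hat\kappa$ has mean zero,
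$$
\mathbb E\psi_t-\eta=\gamma^{m-1}\langle\hat\omega-\omega,P^{m-1}g\rangle .
$$
Now insert $I=(I-\gamma P+\gamma P^\infty)Z$. The lemma follows from $(I-\gamma P^*)(\hat\omega-\omega)=\ell$ and $P^\infty ZP^{m-1}=P^\infty$. ∎

### A.2 Proof of Lemma 2

Let $y^2=\sum_i\langle f_i,h_j\rangle^2$. Both $y$ and $\|\Pi_Jh_j\|$ are suprema of $\langle f,h_j\rangle$ over a unit ball of $\mathcal V_J$, for two equivalent norms. They therefore agree up to constants.

The random variables in (3) have second moments at most $C\|f\|^2$. By (5), the vectors $(Y_1(f_i))_i$ and $(Y_2(f_i))_i$ have covariance matrices bounded by $(C/N)I$. They are independent and have dimension at most $CK_J$. Their inner product $\hat y^2$ thus has mean $y^2$ and variance at most $C(y^2/N+K_J/N^2)$.

By Chebyshev's inequality, with probability at least $1-C/L^2$,
$$
|\hat y^2-y^2|\le L\big(yN^{-1/2}+K_J^{1/2}/N\big)\le y^2/2+2L^2K_J^{1/2}/N .
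$$
This implies both claims. A union bound over the $O(L)$ statistics completes the proof. ∎

### A.3 Proof of Lemma 3

Work on the event of Lemma 2. By (5), we may also assume $|\bar\omega-\langle\hat\omega,1\rangle|\le LN^{-1/2}$.

Put $\Delta_{J_0}=\Pi_{J_0}$ and $\Delta_J=\Pi_J-\Pi_{J-1}$ for $J>J_0$. These are orthogonal projections that sum to the identity. A function of bounded Hölder norm is within $CK_J^{-\beta/d}$ of $\mathcal V_J$. Applying this to each argument of the kernel of $P$ gives
$$
\|P\Delta_J\|+\|\Delta_JP\|\le Cw_J, \tag{6}
$$
and the same bound holds for $P^*$.

The functions $g+\hat V$ and $\ell-\hat\omega$ have bounded Hölder norms, because $P$ and $P^*$ map bounded functions to Hölder functions. Hence
$$
\|(I-\Pi_J)h_0\|\le C\{K_J^{-\beta/d}+\operatorname{dist}(\hat v,\mathcal V_J)\},
$$
and so $\|h_0\|\le CD_0$. If $\|h_j\|\le CD_j$, then
$$
\|\Delta_Jh_j\|\le C\min(U_{j,J},D_j), \tag{7}
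$$
and (6) gives $\|h_{j+1}\|\le CD_{j+1}$. By induction these bounds hold for all $j\le j^*$.

The operators $Z$ and $P$ commute. For odd $m$, the inner product in Lemma 1 equals $\langle\ell_{j^*},Zg_{j^*}\rangle$, which is at most $CD^\ell D^g$ in absolute value. For even $m$, it equals $\langle\ell_{j^*},PZg_{j^*}\rangle$. By (6),
$$
\|\Delta_JPZ\Delta_{J'}\|\le C\min(w_J,w_{J'})\le C(w_Jw_{J'})^{1/2}.
$$
Summing over $J$ and $J'$ and using (7) again gives the bound $CD^\ell D^g$.

In both cases $|P^\infty g|\le C\|Pg_{j^*}\|\le CD^g$. Lemma 1 now gives $|\mathbb E\psi_t-\eta|\le C\hat B/L$, which is at most $\hat B$ for large $N$. ∎

### A.4 Proof of Theorem 1

Condition on the training data. Then $\psi_t$ is a bounded function of the chain formed by the last $m$ transitions, which is uniformly ergodic. Solving the Poisson equation of this chain writes $\sum_t(\psi_t-\mathbb E\psi_t)$ as a martingale with bounded stationary increments plus a bounded remainder.

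Let $\varsigma^2$ be the variance of an increment. It equals the sum of all autocovariances of $\psi_t$. By (5), the average conditional variance of the increments is $\varsigma^2+O_p(N^{-1/2})$. Each sample autocovariance at a lag up to $L^2$ has root mean squared error $O(LN^{-1/2})$, and the omitted lags are negligible. Therefore
$$
\hat\sigma^2=\max\{L^{-2},\ \varsigma^2+O_p(L^3N^{-1/2})\}.
$$

Take any sequence of MDPs and nuisance estimates. Along a subsequence with $\varsigma\ge L^{-2}$, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\sqrt N(\hat\eta-\mathbb E\psi_t)/\varsigma\Rightarrow\mathcal N(0,1)$, while $\hat\sigma\ge\varsigma(1-o_p(1))$. Along a subsequence with $\varsigma<L^{-2}$, Chebyshev's inequality gives $\sqrt N|\hat\eta-\mathbb E\psi_t|=o_p(L^{-1})$.

In either case, $|\hat\eta-\mathbb E\psi_t|\le z_{\alpha/2}\hat\sigma N^{-1/2}$ with probability at least $1-\alpha-o(1)$. Lemma 3 completes the proof. ∎

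### A.5 Proof of Theorem 2

Write $a=a_Q$ if $h=g$, and $a=a_\omega$ if $h=\ell$. The residuals vanish at the true nuisance functions, so $\|h_j\|\le Ca$. Also $\operatorname{dist}(\hat v,\mathcal V_J)\le C(a+K_J^{-\beta/d})$.

Let $\nu(x)=N^{-1/2+x/4}$. Choosing $K_J\asymp N^{2/(1+u)}$ and applying Lemma 2 gives
$$
D_0\le C\{a+L\,\nu(2/(1+u))\}.
$$

If $m\ge2$, then $u\le1$. For $\iota\in\{1/2,1\}$ and $\chi\le x\le2$, splitting the following sum at $K_J=N^x$ gives
$$
\sum_{J\ge J_0}w_J^\iota\min\{K_J^{1/4}N^{-1/2},\nu(x)\}\le C\nu(\chi)+CL\,\nu\big((1-\iota u)x\big).
$$
Moreover, $\sum_Jw_J^\iota\le C$, so the contribution of $a$ to each $D_j$ remains $O(a)$.

Apply the displayed bound $j^*$ times with $\iota=1$, and once more with $\iota=1/2$ if $m$ is even. The exponent decreases from $2/(1+u)$ to $\chi_m(u)=\chi$. Hence $D^h\le C\{a+L^m\nu(\chi)\}$. Since $|\bar\omega-1|\le a_\omega+LN^{-1/2}$, the first claim follows.

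Under the rate conditions, $\hat B=o_p(N^{-1/2})$, and $\psi_t$ converges in $L_2$ to its oracle version
$$
\eta+\phi_t^{(m)}+F(S_t)-F(S_{t+1}).
$$
The $\phi_t^{(m)}$ are martingale differences and the last two terms telescope. The oracle version therefore has long-run variance $\sigma_m^2$. By (5), $\varsigma\to\sigma_m$ in probability, and the same holds for $\hat\sigma$. ∎

### A.6 Proof of Theorem 3

All nuisance functions now refer to $\mathbb P_0$, and $c_l$ are the coefficients of $W^{(k)}$. We may assume $\sigma_k>0$. Fix $y\in\mathbb R$ and put $\tau=yN^{-1/2}$.

Parts 1 and 2 construct a random MDP in $\mathcal P$. Part 3 analyzes an auxiliary process. Parts 4 and 5 show that the two have asymptotically the same data distribution and the same value. Part 6 concludes.

**Part 1: Amplitudes and resolutions.** Fix $2\le l\le k$ and write $v=u_{l-1}$, so that $v>u$. Put $x_0=x_l=0$ and
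$$
x_j=x_{l-j}=\frac{2(1-v)^{j-1}}{1+v}\quad(1\le j\le l/2),\qquad e_j=\frac v4\max(x_{j-1},x_j)\quad(1\le j\le l).
$$
By induction, $e_1+\dots+e_j=(2-x_j)/4$ for $1\le j\le l/2$.

The equation $\chi_{l-1}(v)=1$ says that $x_{l/2}=1$ when $l$ is even, and that $(1-v/2)x_{(l-1)/2}=1$ when $l$ is odd. In both cases $\sum_je_j=1/2$, and $x_j\ge1$ for $0<j<l$. By symmetry, both $\sum_{i\le j}e_i$ and $\sum_{i>j}e_i$ are at least $(2-x_j)/4$ for $0<j<l$.

Define amplitudes $\delta_{l,j}=N^{-e_j}$ for $j<l$ and $\delta_{l,l}=yN^{-e_l}$. Also put $\delta_{1,1}=\tau$. For $0<j<l$, let $K_{l,j}$ be the first power of $2^d$ above $N^{x_j+4c_0}$, where $0<c_0<1/4$. Since $u<v$, a sufficiently small $c_0$ gives:

- (E1) $K_{l,j}\ge N$ and $\prod_j\delta_{l,j}=\tau$.
- (E2) $|\prod_{i\le j}\delta_{l,i}|$ and $|\prod_{i>j}\delta_{l,i}|$ are at most $CN^{-1/2-c_0}K_{l,j}^{1/4}$.
- (E3) $|\delta_{l,j}|$ and $|\delta_{l,j+1}|$ are at most $CN^{-c_0}K_{l,j}^{-\beta/d}$.

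**Part 2: The random MDP.** Choose a smooth function $\theta$ supported inside the unit cube, with $\int\theta=0$ and $|\theta|\le1$. We require $|\theta|=1$ outside a set of volume $O(1/L)$, and derivatives of order $i$ of size $O(L^i)$.

For $0<j<l$, define $\xi_{l,j}$ by placing a rescaled copy of $\theta$ on each of $K_{l,j}$ dyadic cubes and multiplying each copy by an independent fair sign. Let $\lambda$ collect all the signs. Put $\xi_{l,0}=\xi_{l,l}=1$.

For a transition $o=(s,a,R,s')$, define
$$
X(o)=\sum_{l=1}^k\sum_{j=1}^l\delta_{l,j}\,\xi_{l,j-1}(s)\,G_{l,j}(o)\,\xi_{l,j}(s'). \tag{8}
$$
We call the summand $(l,j)$ an *edge*, and the sequence $(l,1),\dots,(l,l)$ a *complete path*. The functions $G_{l,j}$ are
$$
G_{1,1}=c_1(s)\rho\varepsilon+\zeta,\qquad G_{l,l}=\rho\varepsilon\quad(l\ge2),\qquad 
G_{l,j}=c_l(s)^{\mathbb 1\{j=1\}}\rho\,\frac{p(\bar s'|s,a)}{p(s'|s,a)}\quad(j<l),
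$$
where $\bar s'$ is the center of the cube containing $s'$ in the partition of $\xi_{l,j}$.

Every edge has conditional mean zero given $(s,a)$. For $j<l$ this follows from $\int\theta=0$. For $j=l$ it follows from the definitions of $\varepsilon$ and $\zeta$. Multiplying the law of $(R,s')$ by $1+X$ therefore defines an MDP $\mathbb P_\lambda$ for large $N$.

We have $\|\xi_{l,j}\|_\beta\le L^CK_{l,j}^{\beta/d}$, and the same bound holds for $p(\bar s'|s,a)\xi_{l,j}(s')$. Hölder norms satisfy
$$
\|f_1f_2\|_\beta\le C(\|f_1\|_\beta\|f_2\|_\infty+\|f_1\|_\infty\|f_2\|_\beta).
$$
By (E3) and regularity, $p$ and $r$ change by $o(1)$ in Hölder norm. Hence $\mathbb P_\lambda\in\mathcal P$ for every $\lambda$ once $N$ is large.

The stationary density of $\mathbb P_\lambda$ differs from $\mu$ by $o(1)$ uniformly. We may thus start the observed trajectory from $\mu$, at a cost of $o(1)$ in total variation. The likelihood ratio of the mixture over $\lambda$ is then
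$$
\mathcal L^{\rm mix}=\mathbb E_\lambda\prod_{t<N}(1+X_t).
$$

**Part 3: Refreshed signs.** Consider an auxiliary process in which the sign of each $\xi_{l,j}(S_t)$ is a hidden coordinate of the state. Under the unperturbed law, these coordinates are drawn afresh at every time. We call such signs *refreshed*, and those of Part 2 *frozen*.

Expand $\prod_t(1+X_t)$ and average over the refreshed signs. A term survives only if it consists of complete paths placed on disjoint runs of consecutive transitions. The path of length $l$ ending at time $t$ contributes $\tau\Gamma_{t,l}$, where $\Gamma_{t,l}$ is the product of its functions $G_{l,j}$ and of the squared bumps between them.

Each $\Gamma_{t,l}$ is bounded and has mean zero given the history up to $(S_t,A_t)$. The squared bumps equal one outside a set of measure $O(1/L)$, and $p(\bar s'|s,a)/p(s'|s,a)\to1$ uniformly. Hence $\Gamma_t=\sum_l\Gamma_{t,l}$ satisfies $\mathbb E(\Gamma_t-\phi_t^{(k)})^2\to0$.

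The likelihood ratios of the observed part of this process obey
$$
\mathcal L_{t+1}=\mathcal L_t+\tau\sum_{l\le\min(k,t+1)}\Gamma_{t,l}\,\mathcal L_{t+1-l}.
$$
By induction, $\mathcal L_{t+1}/\mathcal L_t=1+O(\tau)$. For $t\ge k$, this ratio therefore equals $1+\tau\Gamma_t$ plus a martingale difference of size $O(\tau^2)$. Taking logarithms, under $\mathbb P_0$,
$$
\log\mathcal L_N=yN^{-1/2}\sum_t\phi_t^{(k)}-\tfrac12y^2\sigma_k^2+o_p(1),\qquad N^{-1/2}\sum_t\phi_t^{(k)}\Rightarrow\mathcal N(0,\sigma_k^2). \tag{9}
$$

We next compute the value $\eta^{\rm ref}$ of the auxiliary process. It is the limit of expectations for processes started at a time tending to $-\infty$. The spectral gap persists under small perturbations, so this convergence is uniform over complex amplitudes in a fixed polydisc. The Taylor coefficients therefore converge. They show that $\eta^{\rm ref}$ is a power series in $\tau$, whose linear coefficient is a sum over the position of a single path.

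For $\gamma<1$, policy $b$ is used before time $0$ and $\pi$ from time $0$ on. Since $\Gamma_t$ has conditional mean zero, the linear coefficient is
$$
(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E(\rho_{0:t}\varepsilon_t\Gamma_t)+(1-\gamma)\sum_{t<0}\mathbb E\{\Gamma_t\,P_b^{-t-1}V(S_{t+1})\}.
$$
By stationarity, the second term is $\mathbb E(\Gamma_0\zeta_0)$. In the first term, shift $t$ to $0$ and condition on the last $k$ transitions. Since $\omega=(1-\gamma)\sum_i(\gamma P^*)^i1$, this gives $\mathbb E(W_0^{(k)}\varepsilon_0\Gamma_0)$.

For $\gamma=1$, the linear coefficient is the mean of $\varepsilon_0\Gamma_0$ under the stationary law of $\pi$. This is again $\mathbb E(W_0^{(k)}\varepsilon_0\Gamma_0)$. In both cases,
$$
\eta^{\rm ref}=\eta+\tau\,\mathbb E(\phi_0^{(k)}\Gamma_0)+O(\tau^2). \tag{10}
$$

**Part 4: Frozen and refreshed signs are indistinguishable.** We prove that
$$
\mathbb E_0(\mathcal L^{\rm mix}-\mathcal L_N)^2\to0. \tag{11}
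$$

Take two copies $X,X'$ of (8) with independent signs, each copy being either frozen or refreshed. It suffices to show that the mean of $\prod_{t<N}(1+X_t)(1+X'_t)$ is the same, up to $o(1)$, in all cases.

*The transfer operator.* Enlarge the state by the refreshed signs of both copies, whether or not they are used. Given the frozen signs, the mean in question is $\langle1,\mathcal M^N1\rangle$. Here $\mathcal M$ is the behavior transition operator on the enlarged space, weighted by $(1+X)(1+X')$.

This operator is a small perturbation of a fixed operator with a simple eigenvalue $1$ and a spectral gap. We use two facts of analytic perturbation theory (Kato, 1966, Chapters II and VII).

First, $\mathcal M$ has a simple leading eigenvalue $\Lambda$ that is analytic and bounded on a fixed polydisc of amplitudes. Uniformly in the frozen signs,
$$
\langle1,\mathcal M^N1\rangle=\Lambda^N(1+o(1))+o(1).
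$$

Second, each order of the series for $\Lambda$ is a finite linear combination of products of terms $\langle1,\mathcal E\mathcal S^{i_1}\mathcal E\cdots\mathcal S^{i_q}\mathcal E1\rangle$. Here $\mathcal E$ is the perturbation and $\mathcal S=\sum_{j\ge0}(P_b^j-P_b^\infty)$ on the enlarged space.

Each positive power of $\mathcal S$ is the identity plus an integral operator whose kernel is bounded and free of signs. All amplitudes are polynomially small. We may therefore truncate the Taylor series of $\Lambda$ at a fixed degree, with error $O(N^{-2})$. Since $\Lambda=1$ whenever all amplitudes of one copy vanish, we need only keep monomials that involve both copies.

*Diagrams.* What remains is a bounded number of terms, which we call diagrams. A diagram is a product of amplitudes times an integral $Y$ over a bounded number $q$ of state variables. Its integrand is a bounded deterministic function times a product of signs.

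Each edge leads from one variable to a later one. For each copy, at most one edge enters and at most one edge leaves any variable. Call a variable *unpaired* if some sign occurs there exactly once. If an unpaired sign is refreshed, then $Y=0$. Otherwise there are three cases.

*No unpaired variable.* Each copy then consists of complete paths, and contains at least one. By (E1), the diagram is $O(N^{-1})$. It is deterministic and does not depend on which copies are frozen. Let $\Lambda_0=1+O(N^{-1})$ be one plus the sum of these diagrams.

*One unpaired variable.* Let $K$ be the largest resolution among the signs that are unpaired there. Given all other signs, $Y$ is a linear form in $K$ independent signs with coefficients $O(1/K)$. By Khintchine's inequality, its $L_i$-norm is at most $C(i/K)^{1/2}$ for all $i\ge1$.

Within each copy, link consecutive edges that share a sign. Every maximal chain is a complete path, an initial segment ending at the unpaired variable, or a final segment starting there. By (E1) and (E2), the amplitude of each copy is at most $CN^{-1/2-c_0}K^{1/4}$. The diagram thus has $L_i$-norm at most $C\sqrt i\,N^{-1-2c_0}$.

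*At least two unpaired variables.* For even $i$, write $\mathbb E_\lambda Y^i$ as an integral over $iq$ points. All the partitions refine a common partition with at least $N$ cubes. The integrand has mean zero if some unpaired point is alone in its cube of that partition.

There are at least $2i$ unpaired points. If none of them is alone, at least $i$ of the $iq$ points fall in a cube occupied by an earlier point. The volume of this event is at most $\binom{iq}{i}(iq/N)^i$. Hence $Y$ has $L_i$-norm at most $Ci/N$. The amplitude multiplying it is $o(1)$.

Combining the cases, $N(\Lambda-\Lambda_0)$ has $L_i$-norm at most $o(1)\,i$, uniformly in $i\ge1$. Consequently
$$
\mathbb E_\lambda\big|(\Lambda/\Lambda_0)^N-1\big|\le\mathbb E_\lambda\exp(2N|\Lambda-\Lambda_0|)-1\to0 .
$$
Since $\Lambda_0^N=O(1)$, all the means equal $\Lambda_0^N+o(1)$. This proves (11).

**Part 5: The values agree.** For $\gamma<1$, the value of $\mathbb P_\lambda$ is
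$$
\eta_\lambda=(1-\gamma)\int\mu_\lambda\,(I-\gamma P_\lambda)^{-1}r_{\pi,\lambda}.
$$
For $\gamma=1$ it is the stationary mean of $r_{\pi,\lambda}$ under $P_\lambda$.

Expand the stationary density and the resolvent in Neumann series around $\mathbb P_0$. Up to $O(N^{-2})$, this writes $\eta_\lambda-\eta$ as a bounded number of diagrams in a single copy. Those with no unpaired variable sum to $\eta^{\rm ref}-\eta$, up to the same error. In every other diagram, $Y$ has $L_2$-norm $O(N^{-1/2})$ by the bounds of Part 4, and the amplitude is $o(1)$. By (10),
$$
\sqrt N(\eta_\lambda-\eta)\to y\sigma_k^2\quad\text{in probability over }\lambda. \tag{12}
$$

**Part 6: Conclusion.** Let $\bar{\mathbb P}_y$ be the mixture law of the data. By (9) and (11), the family $\{\bar{\mathbb P}_y\}$ is locally asymptotically normal with information $\sigma_k^2$. In particular, each $\bar{\mathbb P}_y$ is contiguous to $\mathbb P_0$, so $\bar{\mathbb P}_y(\sqrt N|I_N|\le x)\to1$.

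Let $T_N$ be the midpoint of $I_N$, and let $x'>x/2$. Honesty and (12) give, for every $y$,
$$
\limsup_N\bar{\mathbb P}_y\big\{|\sqrt N(T_N-\eta)-y\sigma_k^2|>x'\big\}\le\alpha .
$$
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) implies that the supremum over $y$ of the left-hand side is at least $\Pr\{|\mathcal N(0,\sigma_k^2)|>x'\}$. Hence $x'\ge z_{\alpha/2}\sigma_k$. Letting $x'$ decrease to $x/2$ completes the proof. ∎

### A.7 Proof of Theorem 4

**Part 1: Proof of (i).** Here $m^*\le T$. Apply the procedure with $N=n$, splitting by episodes and using the first $m^*$ transitions of each. The statistics in (2) and (3) need no longer window. Use the sample variance in place of the sum of autocovariances.

The proofs of Lemmas 1–3 and Theorem 1 apply, with independent observations in place of (5). So does the bound on $\hat B$ in Theorem 2. Since $\hat\sigma$ is bounded, the claim follows.

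**Part 2: Proof of (ii).** Use the construction of Section A.6 with $N=n$ and only the path of length $l=k=T+1$. Make two changes. Replace the first edge function by
$$
G_{l,1}=(\rho-1)/p(s'|s,a),
$$
and take $y=n^{c_0/2}$. Then $\tau=n^{-1/2+c_0/2}$, and (E2) and (E3) hold with $c_0/2$ in place of $c_0$. A complete path also satisfies the amplitude bound in (E2). As before, $\mathbb P_\lambda\in\mathcal P$ for all $\lambda$.

With refreshed signs, a stationary episode has exactly the law that it has under $\mathbb P_0$. Indeed, any complete path that ends in or before the episode starts at an unobserved transition. The action at that transition enters no other edge. Averaging over it gives zero, because $\sum_ab(a|s)(\rho-1)=0$.

Now let $\Lambda$ be the $\mathbb P_0$-mean of the product of the one-episode likelihood ratios of $\mathbb P_\lambda$ and $\mathbb P_{\lambda'}$, including their stationary initial densities. Expanding those densities in Neumann series gives diagrams of the kind treated in Part 4 of Section A.6. Again $\Lambda=1$ when all amplitudes of one copy vanish.

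The diagrams with no unpaired variable are those of the refreshed process. By the observation above, they sum to $O(n^{-2})$. The bounds for the other diagrams are unchanged, apart from the value of $c_0$. Hence $\mathbb E_{\lambda,\lambda'}\Lambda^n\to1$. The $\chi^2$-divergence between the mixture law of the $n$ episodes and their law under $\mathbb P_0$ therefore tends to zero.

In (10), only the term of $\phi^{(T+1)}$ that contains the first action of the path has a nonzero inner product with $\Gamma$. The coefficient of $\tau$ therefore converges to
$$
\gamma^T\int\mu(s)\omega(s)\sum_ab(a|s)\{\rho(s,a)-1\}^2\,ds\ \times\ \int\mathbb E\big(\rho_{1:T}^2\varepsilon_T^2\mid S_1=s'\big)\,ds' .
$$
This is positive under the assumptions of (ii). By Part 5 of Section A.6, there is $c_1>0$ such that $\eta_\lambda\ge\eta+c_1\tau$ with probability tending to one.

Under the mixture, an honest interval thus contains a point at least $\eta+c_1\tau$ with probability at least $1-\alpha-o(1)$. The same holds under $\mathbb P_0$, since the divergence tends to zero. Under $\mathbb P_0$ the interval also contains $\eta$ with probability at least $1-\alpha-o(1)$. Its length is therefore at least $c_1\tau$ with probability at least $1-2\alpha-o(1)$. Taking $c=c_0/4$ completes the proof. ∎
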